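# A Short Proof of Bias Correction for Spillover Effects from Sampled Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marray (2025) shows that a spillover regression on a sampled network can be corrected by one rescaling, and that the scale factor can be built from degree statistics. We give a short proof that uses no Taylor expansion. The degree-based correction is essentially the average of an unobserved cross-product over all reorderings of the treatments, so the triangle inequality controls its error. We state the hypotheses that the original proofs use tacitly, and give examples in which the results fail without them. The same calculation supplies an extra term that is needed when the sample contains false links.

***Keywords:*** Networks, Sampling, Omitted Variables

***JEL Codes:*** C21

## 1 Introduction

Network data usually omit some links or record links that are not there. A regression of outcomes on the treatments of recorded neighbours then leaves part of the spillover in the error term. The resulting bias survives random assignment of treatment.

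Marray (2025, Theorem 1) shows that dividing the regression estimate by a constant $1+\eta$ makes it unbiased, and argues that it also makes it consistent. Propositions 3 and 4 of that paper, which it describes as its main result, replace $\eta$ by aggregate degree statistics. Since $\eta$ is the mean of a ratio, the proofs expand it in a Taylor series and discard the higher terms. They then evaluate the leading term by conditioning on sampling errors and sampled degrees, and finally substitute sample analogues.

We prove the theorem and both feasible versions more directly. The feasible estimators can be analysed without $\eta$: all they need is the limit of one quadratic form in the treatments. Averaging that form over all reorderings of the treatments produces the degree statistic, and averaging cannot increase mean absolute error. This removes the Taylor expansions. For the more general estimator, that of Marray's Proposition 4, it also removes Assumption 4.b on the conditional distribution of degrees, and any need to assume that degree statistics converge.

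Two qualifications apply. First, exact unbiasedness with known $\eta$ takes only one conditional expectation. Our proof of that part is shorter than the original, but it is the classical argument, and we claim no new idea for it. The substantive simplification is in the large-sample and feasible results. Second, some of the printed statements are false on a literal reading. We prove them under the conditions that their original proofs rely on, and give the counterexamples in Section 3 and Appendix A2. We do not treat asymptotic normality or the nonlinear and copula extensions.

Our paper draws on the literature on specification error. The formula for the mean of a misspecified regression is due to Theil (1957) and Griliches (1957), and MacKinnon and Smith (1998) study correction by inverting a bias function. For networks, Griffith (2022) analyses censored friendship lists, and Lewbel, Qu and Tang (2023) rescale by rates of missing links. The estimators in Section 2 are Marray's.

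The tools are also classical. The permutation mean of a quadratic form appears in Mantel (1967). Improving an estimator by averaging is the Rao–Blackwell idea (Blackwell, 1947), and we obtain convergence in mean by the argument of Scheffé (1947). Borusyak and Hull (2023) average over counterfactual shock assignments to recentre an observed exposure. Our contribution is to recognise Marray's correction as a permutation average and to deduce consistency from this.

Section 2 states the results, and Section 3 extends them to samples with false links. All proofs are in Appendix A1. None relies on a result from Marray (2025).

## 2 Theory for the linear model

### 2.1 Setup

There are $N\ge2$ individuals. The true adjacency matrix $G$ is random and may be weighted. A deterministic sampling rule turns it into the observed matrix $H$, and we write $B=G-H$. Outcomes satisfy

$$
y=\beta Gx+\epsilon ,
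$$

where $x$ is the vector of treatments. Let $d_i^H=\sum_jh_{ij}$ and $d_i^B=\sum_jb_{ij}$ be the sampled and unobserved degrees. Let $\mathcal B$ index the non-zero rows of $B$.

Write $u=Hx$ and $v=Bx$ for the sampled and unobserved spillovers, and put

$$
A=\frac{u'u}{N},\qquad S=\frac{u'v}{N},\qquad R=\frac{u'\epsilon}{N}.
$$

As $y=\beta(u+v)+\epsilon$, the regression of $y$ on $u$ gives

$$
\hat\beta^{\rm OLS}=\beta\Big(1+\frac SA\Big)+\frac RA. \tag{1}
$$

The regression exists only when $A>0$. Means of estimators, and of $S/A$ and $R/A$, are therefore taken conditional on this event, which we assume has positive probability.

**Assumption 1.** *Treatment.* The $x_i$ are i.i.d. from a fixed distribution with mean $\mu$ and finite variance $\sigma^2$. The vector $x$ is independent of $G$.

**Assumption 2.** *Shocks.* $E(\epsilon_i\mid u)=0$ for every $i$.

Marray states the corresponding independence conditions entry by entry, but uses them jointly. In particular, the original proof of unbiasedness needs $\epsilon_i$ to have mean zero given the whole vector $u$, and not just $u_i$ (Example A). Finite variance of treatment follows from Marray's assumption that $E(u_i^2)<\infty$, since some $u_i$ is a non-trivial combination of independent treatments.

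**Assumption 3.** *Large samples.* There are constants $q>0$, $c\neq-q$ and $K$ such that

$$
A\xrightarrow{p}q,\quad E(A)\to q,\qquad S\xrightarrow{p}c,\quad E(S)\to c,\qquad R\xrightarrow{p}0,\qquad E(v'v/N)\le K.
$$

The conditions on $A$ and $S$ are those of Marray's Appendix A1, and the original consistency proof invokes $R\xrightarrow{p}0$. The last bound follows from that appendix's moment condition on $Gx$, read as uniform in $i$ and $N$, because $v=Gx-u$. The restrictions on $q$ and $c$ prevent division by zero in the limit.

By (1) and Assumption 3, $\hat\beta^{\rm OLS}\xrightarrow{p}\beta(1+c/q)$. Hence, for any correction $\hat\eta$, random or not,

$$
\hat\eta\xrightarrow{p}\frac cq\quad\Longrightarrow\quad\frac{\hat\beta^{\rm OLS}}{1+\hat\eta}\xrightarrow{p}\beta. \tag{2}
$$

The researcher observes $A$, so it remains only to estimate $c$.

### 2.2 Reordering treatments generates the correction

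Let $\bar x$ be the sample mean of treatment, and $s^2=\sum_i(x_i-\bar x)^2/(N-1)$ its sample variance. Define

$$
D=\frac1N\sum_id_i^Hd_i^B,\qquad T=\frac1N\sum_{i,j}h_{ij}b_{ij},\qquad U=\frac{\sum_{j\ne k}x_jx_k}{N(N-1)}=\bar x^2-\frac{s^2}N .
$$

Hold the network fixed, and let $\bar S$ be the average of $S$ over all $N!$ reorderings of $x$.

**Proposition 1.** We have $\bar S=UD+s^2T$. Under Assumptions 1 and 3,

$$
E|\bar S-c|\le E|S-c|\to0.
$$

If sampling only deletes links, then $h_{ij}b_{ij}=0$ for all $i,j$, so $T=0$. This covers fixed choice surveys and reporting thresholds.

### 2.3 Bias-corrected estimators

We begin with known $\eta$. Part (a) below is Marray's Theorem 1, and part (b) is the consistency claim that accompanies its proof.

**Theorem 1.** Suppose that $\eta=E(S/A)$ is finite and different from $-1$, and let $\hat\beta=\hat\beta^{\rm OLS}/(1+\eta)$.

(a) If Assumption 2 holds and $\hat\beta$ has a finite mean, then $E(\hat\beta)=\beta$.

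(b) If Assumption 3 holds and $(S/A)\mathbf 1_{A>0}$ is uniformly integrable over $N$, then $\hat\beta\xrightarrow{p}\beta$.

The existence conditions in (a) are needed for the statement to have a meaning. Marray's assumptions of i.i.d. treatment and finite second moments are not needed there. Uniform integrability in (b) takes the place of discarding the Taylor remainder, and cannot simply be omitted (Example B). It holds, for instance, when links and treatments are binary and each individual has at most $L$ mismeasured links. Then $|u_iv_i|\le Lu_i^2$, so $|S/A|\le L$.

Now consider the feasible estimators. Marray's Proposition 4 uses

$$
\hat\eta=\frac{\bar x^2}{NA}\sum_{i\in\mathcal B}d_i^H\,\hat d^B(d_i^H),
$$

where $\hat d^B(k)$ is the average unobserved degree of the members of $\mathcal B$ with sampled degree $k$. Summing within each value of $k$ shows that this is exactly $\bar x^2D/A$.

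Marray's Proposition 3 replaces $D$ by $\tilde D=(|\mathcal B|/N)\,\hat d^H\hat d^B$, where $\hat d^H$ and $\hat d^B$ are the average degrees over $\mathcal B$. We set $\tilde D=0$ if $\mathcal B$ is empty. When sampled degree is constant on $\mathcal B$, as in a binary fixed choice design, $\tilde D=D$. Otherwise we need one more assumption.

**Assumption 4.** *Degrees.* For each $i$, the degrees $d_i^H$ and $d_i^B$ are integrable and independent given $i\in\mathcal B$. The population quantity

$$
\delta_N=\frac1N\sum_iP(i\in\mathcal B)\,E(d_i^H\mid i\in\mathcal B)\,E(d_i^B\mid i\in\mathcal B)
$$

has a finite limit $\delta$, and its sample analogue satisfies $\tilde D\xrightarrow{p}\delta$.

The independence condition is Marray's Assumption 4.a. The convergence condition is used tacitly when the original proof substitutes sample analogues, and does not follow from the other assumptions (Example C).

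**Theorem 2.** Let Assumptions 1 and 3 hold, and let $T=0$. Then $\hat\beta=\hat\beta^{\rm OLS}/(1+\hat\eta)$ is consistent for $\beta$ in each of the following cases:

(a) $\hat\eta=\bar x^2D/A$;

(b) $\hat\eta=\bar x^2\tilde D/A$, and Assumption 4 holds.

The original proofs replace $E(x_jx_k)$ by $\mu^2$ even when $j=k$, which drops the term $\sigma^2T$. Section 3 shows what happens when that term is present.

### 2.4 Asymptotic mean

Marray also writes $E(\hat\beta)\approx\beta$ for the feasible estimators. The basis for this is that the numerator of $\hat\eta$ is a sample analogue of $E(S)$. Proposition 1 gives that fact at once, since $E(S)=E(UD)=\mu^2E(D)$ when $T=0$. For non-negative links and treatments, averaging also gives a precise statement about the mean.

**Proposition 2.** In the setting of Theorem 2(a), let $x$, $H$ and $B$ have non-negative entries, and let $c>0$. Suppose that $E(\epsilon\mid G,x)=0$ and that $R/A$ is integrable for each $N$. Then $E(\hat\beta)\to\beta$.

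## 3 Extension – samples that contain false links

If sampling adds links or mismeasures their weights, $T$ need not vanish. Proposition 1 still tells us which correction to use.

**Proposition 3.** Let Assumptions 1 and 3 hold. For any sampling rule, the correction

$$
\hat\eta=\frac{UD+s^2T}{A}
$$

gives a consistent estimator. If $T\xrightarrow{p}\tau$ for a constant $\tau$ with $\sigma^2\tau\ne q+c$, then the estimator of Theorem 2(a) converges in probability to

$$
\beta\,\frac{q+c}{q+c-\sigma^2\tau}.
$$

When links are binary and sampling only adds them, $h_{ij}b_{ij}=b_{ij}$. In that case $T$ is the mean unobserved degree, so the extra term requires no new data.

**Example – villages of three.** In each village the true network is a directed cycle, but the researcher records every villager as linked to both others. Treatments are Bernoulli$(1/2)$ and shocks are standard normal, all independent. Villages are i.i.d. and degrees are constant, so Assumptions 1–4 hold. Here $q=3/2$, $c=-3/4$, $D=\tilde D=-2$ and $T=-1$. Both of Marray's feasible estimators therefore converge to $3\beta/4$.

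The two group-based simulations in Marray (2025) report mean feasible estimates between $0.71$ and $0.78$ when $\beta=0.8$. This shortfall has the sign that Proposition 3 predicts.

## 4 Conclusion

The bias from sampling links is governed by one quadratic form in the treatments. Under random assignment, its permutation average estimates its limit at least as well in mean absolute error as the form itself. That average depends on the network only through $D$ and $T$. This explains why aggregate statistics suffice, and proves consistency without approximating the mean of a ratio.

# Appendix

## A1 Proofs

**Proof of Proposition 1.** We have $S=x'Mx$, where $M=H'B/N$ has entry sum $D$ and trace $T$. Averaging over reorderings replaces $x_jx_k$ by $U$ when $j\ne k$, and by $N^{-1}\sum_ix_i^2=U+s^2$ when $j=k$. So $\bar S=UD+s^2T$.

By Assumption 1, each reordered version of $S$ has the same distribution as $S$. The triangle inequality gives $E|\bar S-c|\le E|S-c|$.

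To see that the right side vanishes, fix $t>0$ and let $F=\{|S-c|>t\}$, so that $P(F)\to0$. Since $A\ge0$, bounded convergence gives

$$
E|A-q|=E(A)-q+2E(q-A)^+\to0.
$$

Hence $E(A\mathbf 1_F)\le qP(F)+E|A-q|\to0$. By Cauchy–Schwarz,

$$
E|S-c|\le t+|c|P(F)+\sqrt{K\,E(A\mathbf 1_F)}\to t.
$$

As $t$ is arbitrary, the claim follows. ∎

**Proof of Theorem 1.** (a) The event $A>0$ is determined by $u$. On it,

$$
E(R/A\mid u)=\frac{u'E(\epsilon\mid u)}{u'u}=0,
$$

where $R/A$ is integrable by (1). Taking means in (1) gives $E(\hat\beta^{\rm OLS})=\beta(1+\eta)$.

(b) We have $P(A>0)\to1$ and $S/A\xrightarrow{p}c/q$. Uniform integrability gives $\eta\to c/q$, and (2) applies. ∎

**Proof of Theorem 2.** By (2), it suffices to show that the numerator of $\hat\eta$ converges in probability to $c$.

(a) Proposition 1 gives $E|UD-c|\to0$. If $\mu\ne0$, then $\bar x^2/U\xrightarrow{p}1$ by the law of large numbers, so $\bar x^2D\xrightarrow{p}c$.

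If $\mu=0$, then $E(UD\mid G)=\mu^2D=0$, so $c=0$. Also $\sigma>0$, because $q>0$. By the central limit theorem, $W=N\bar x^2/s^2$ converges in distribution to $\chi^2_1$, which has no atom at $1$. Thus $\bar x^2/U=W/(W-1)$ is defined with probability tending to one and is bounded in probability. Again $\bar x^2D=(\bar x^2/U)\,UD\xrightarrow{p}0=c$.

(b) Conditional independence gives $E(D)=\delta_N$, so $E(S)=E(UD)=\mu^2\delta_N$. Hence $c=\mu^2\delta$, which is the probability limit of $\bar x^2\tilde D$. ∎

This completes the proof of the main results. The next two proofs concern the additions in Sections 2.4 and 3.

**Proof of Proposition 2.** On $A>0$,

$$
\hat\beta=\beta\,\frac{A+S}{A+\bar x^2D}+\frac{R}{A+\bar x^2D}.
$$

The last term is bounded in absolute value by $|R|/A$, and has mean zero given $(G,x)$.

Put $Z=S/(\bar x^2D)\ge0$. When $\bar x^2D=0$, non-negativity forces $S=0$, and we set $Z=1$. The first fraction above is a weighted average of $1$ and $Z$, so

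$$
|E(\hat\beta)-\beta|\le\frac{|\beta|\,E|Z-1|}{P(A>0)}.
$$

Reordering leaves $\bar x^2D$ unchanged. The average of $Z$ over reorderings is therefore either $1$ or $U/\bar x^2\le1$, which gives $E(Z)\le1$. Both $S$ and $\bar x^2D$ converge in probability to $c>0$, so $Z\xrightarrow{p}1$. By bounded convergence,

$$
E|Z-1|=E(Z)-1+2E(1-Z)^+\le2E(1-Z)^+\to0.
$$

Since $P(A>0)\to1$, the claim follows. ∎

**Proof of Proposition 3.** The first claim follows from Proposition 1 and (2). For the second, note that

$$
UD=\bar S-s^2T\xrightarrow{p}c-\sigma^2\tau.
$$

If $\mu=0$, this limit is zero. Indeed, $E(\bar S\mid G)=\sigma^2T$ in that case, so $E|\sigma^2T-c|\le E|\bar S-c|\to0$.

As in the proof of Theorem 2(a), $\bar x^2/U$ tends to one if $\mu\neq0$, and is bounded in probability if $\mu=0$. In both cases $\bar x^2D\xrightarrow{p}c-\sigma^2\tau$. Now take limits in $\hat\beta=(\beta(A+S)+R)/(A+\bar x^2D)$. ∎

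## A2 Examples where the tacit hypotheses fail

**Example A – shocks independent only of own spillovers.** Take two individuals linked to each other, with $H=G$, so that $\eta=0$. Let $x_1,x_2$ be independent and uniform on $\{1,2\}$, and let $\epsilon_i=x_i-3/2$. Each $\epsilon_i$ has mean zero and is independent of $(Gx)_i=(Hx)_i$, the other individual's treatment. So the assumptions of Marray's Theorem 1 hold when read entry by entry. But

$$
\frac RA=\frac{x_2\epsilon_1+x_1\epsilon_2}{x_1^2+x_2^2}
$$

takes the values $-\tfrac12,-\tfrac1{10},-\tfrac1{10},\tfrac14$ on the four equally likely assignments. Hence $E(\hat\beta)=\beta-9/80$.

In the next two examples, $x_i=1$ for all $i$, and indices are taken modulo $N$. Shocks are i.i.d. standard normal and independent of the network. Assumptions 1–3 hold in both, and $T=0$.

**Example B – no uniform integrability.** Each individual $i$ has a sampled link of weight $a$ from $i+1$, and an unsampled link of weight $1$ from $i+2$. The common weight $a$ equals $1/N$ with probability $1/N$, and equals $1$ otherwise. Then $A=a^2$, $S=a$ and $q=c=1$, and the variances of $A$ and $S$ tend to zero. But $\eta=E(1/a)=2-1/N$. The estimator of Theorem 1 is unbiased for every $N\ge3$, yet converges in probability to $2\beta/3$.

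**Example C – degree averages that do not converge.** Let $N$ be a multiple of $8$. A fair coin selects the shares of individuals with each degree pair $(d^H,d^B)$:

| | $(1,1)$ | $(1,5)$ | $(2,1)$ | $(2,5)$ |
|---|---|---|---|---|
| Heads | $0$ | $1/2$ | $3/8$ | $1/8$ |
| Tails | $1/2$ | $0$ | $1/8$ | $3/8$ |

Allocate these pairs to individuals uniformly at random. Individual $i$ has links from $i+1,\dots,i+d_i^H$ and from $i+3,\dots,i+2+d_i^B$. The sampling rule records only links from $i+1$ and $i+2$.

Every individual belongs to $\mathcal B$, and each degree pair is uniform on $\{1,2\}\times\{1,5\}$. So the independence condition in Assumption 4 holds. On both sides of the coin, $A=5/2$ and $S=D=9/2$. But $\tilde D$ is $21/4$ on heads and $15/4$ on tails. The estimator of Theorem 2(b) therefore converges to $28\beta/31$ or $28\beta/25$, according to the coin. The estimator of Theorem 2(a) remains consistent.
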